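# Error Floor, Breakdown and Correction of the Adjustable $l_1$ Penalty in Sparsity-Aware Subband Adaptive Filters

Claude

*Autonomous unpublished manuscript*

*Abstract*—The sparsity-aware normalized subband adaptive filter (NSAF) of Yu, Zhao, de Lamare and Lu sets its zero-attraction intensity by comparing the $l_1$-norm of its weights with that of their recent average. We ask where this self-referenced rule steers the filter, and show that it rectifies the gradient noise. Let the noise be Gaussian and the lower limit on the intensity be zero. For independent regressors and every nonzero system, the mean square deviation (MSD) stays above an explicit positive floor as the step size vanishes. For stationary mixing regressors and systems without zero taps, we find the exact local small-step dynamics. The sign of one explicit number separates a biased equilibrium from a breakdown, in which the filter leaves the true system however weak the noise is. We then propose a rule that needs no knowledge of the system or the noise. For independent regressors, under a step-size condition and in the limit of slow intensity adaptation, it never loses to the NSAF in an input-weighted MSD. If the subband inputs are also white, it strictly lowers the MSD as soon as one tap is zero, and we bound its gain on sparse systems.

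## 1. Introduction

The NSAF [2] speeds up adaptation for correlated inputs, and a zero attractor [3] can improve its accuracy on sparse systems. The benefit depends on the intensity of the attractor. Chen, Gu and Hero [4] gave a time-varying intensity that provably dominates the unregularized filter for white Gaussian input, with a one-step comparison for correlated input. Their formula needs an upper bound on the penalty of the unknown system. A related approach for networks appears in [5].

To remove this requirement, Yu, Zhao, de Lamare and Lu [1] replaced the unknown system by a moving average of the filter's own weights. The device was reused in [7], and a similar comparison of sparseness measures appears in [6]. The performance analysis in [1] concerns fixed intensities. The adaptive rule is supported by simulations and by the argument that the weights and their average coincide in the steady state. However, their difference is of the order of the step size, and so is the force that restores the weights. We therefore ask what the rule actually converges to, and whether the oracle can be removed without a loss. We know of no earlier analysis of this feedback loop.

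Our contributions, all for Gaussian measurement noise, are as follows.

1) A pathwise inequality shows that the rule rectifies the gradient noise. For independent regressors, and a lower limit on the intensity of at most the order of the step size, this produces an MSD floor for every nonzero system. The NSAF has no such floor.

2) For systems without zero taps and a zero lower limit, we derive the local small-step dynamics without the independence assumption. We obtain a criterion for breakdown that is sharp except on its boundary. With any FIR paraunitary bank, long filters break down for most sign patterns when a Gaussian input has a deep enough spectral valley.

3) We give an intensity rule that uses no prior bound. For independent regressors, admissible step sizes and slow intensity adaptation, it matches or improves on the NSAF for every system and input color, in a weighted MSD. For white subband inputs with bounded noise-term kurtosis, a suitable leakage reduces the MSD by a factor $O(\sqrt{(Q+\mu N)/M})$. Here $Q$ of the $M$ taps are nonzero, $N$ is the number of subbands and $\mu$ is the step size.

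Penalties have also been tuned from a transient model [8] and by gradient methods [9], [10]. Our rule borrows from hypergradient descent [11] the idea of correlating the last move with the next gradient. What is new is its steady-state guarantee.

We write $\|\cdot\|$ for the $l_2$-norm, $\|x\|_R^2=x^TRx$ and $x^\pm=\max\{\pm x,0\}$. The symbol $E_k$ denotes expectation given the data before iteration $k$, and $\langle X\rangle_n=n^{-1}\sum_{k=0}^{n-1}EX_k$. Constants $c,C>0$ may change from line to line.

Section 2 reviews the algorithm and Section 3 analyzes it. Section 4 presents the new rule, Section 5 gives examples, and Section 6 concludes.

## 2. The sparsity-aware NSAF with adjustable penalty

### 2.1 The algorithm

Let $w^o\in\mathbb R^M$ be the unknown system and $\tilde w_k=w^o-w_k$. Subband $i$ has regressor $u_{i,k}$, noise $\eta_{i,k}$ and observed error $e_{i,k}=u_{i,k}^T\tilde w_k+\eta_{i,k}$. The NSAF direction is

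$$g_k=\sum_{i=0}^{N-1}\frac{e_{i,k}u_{i,k}}{\|u_{i,k}\|^2}=A_k\tilde w_k+B_k,\qquad A_k=\sum_i\frac{u_{i,k}u_{i,k}^T}{\|u_{i,k}\|^2},\qquad B_k=\sum_i\frac{\eta_{i,k}u_{i,k}}{\|u_{i,k}\|^2}.$$

Note that $0\preceq A_k\preceq NI$. From a deterministic $w_0$, the weights follow

$$w_{k+1}=w_k+\mu g_k-\beta_kf_k,\qquad f_k=\operatorname{sgn}(w_k).\tag{1}$$

We take $\operatorname{sgn}0=1$, so that $\|f_k\|^2=M$. The A-$l_1$-qNSAF algorithm [1, (68)–(69)] uses

$$\beta_k=\frac{\zeta}{M}\max\{\Delta_k,\delta\},\qquad \Delta_k=\|w_k\|_1-\|\hat w_k\|_1,\qquad \zeta=1-\frac{\mu N}{M}>0,\tag{2}$$

where $\delta\ge0$ is the lower limit. Put $K=\lfloor M/N\rfloor$, which we assume is at least 2. Then $\hat w_k=w_k$ when $K$ divides $k$, and $\hat w_k=(\hat w_{k-1}+w_k)/2$ otherwise.

### 2.2 The rule as a rectifier

**Lemma 1.** Let $h(x)=(3x+|x|)/8$. For arbitrary data and every multiple $k_0$ of $K$,

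$$M\sum_{k=k_0}^{k_0+K-1}\beta_k\ \ge\ \zeta\mu\sum_{k=k_0}^{k_0+K-2}h(f_k^Tg_k).\tag{3}$$

*Proof.* Take $k_0=0$. Put $\xi_k=\mu f_k^Tg_k$, $b_k=\max\{\Delta_k,\delta\}$ and $p_k=b_k-\Delta_k\ge0$. For $k\le K-2$, convexity and $\|w_{k+1}\|_1\ge f_k^Tw_{k+1}$ give

$$\Delta_{k+1}\ge\tfrac12\big(\|w_{k+1}\|_1-\|\hat w_k\|_1\big)\ge\tfrac12(\Delta_k+\xi_k-\zeta b_k)\ge\tfrac12(\xi_k-p_k).$$

Thus $b_{k+1}\ge\frac12\xi_k-\frac12p_k+p_{k+1}$. It follows that

$$b_{k+1}\ge h(\xi_k)+\tfrac12(p_{k+1}-p_k).$$

This is immediate if $\xi_k\ge0$. If $\xi_k<0$, halve the preceding bound and use $b_{k+1}\ge b_{k+1}/2$. Summing over $k$ and using $p_0=b_0$ proves (3). ∎

**Remark 1:** The term $|x|/8$ turns zero-mean gradient noise into a positive mean intensity of order $\mu$. The restoring force $\mu A_k\tilde w_k$ has the same order, so reducing $\mu$ does not weaken the penalty relative to the data.

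## 3. Performance analyses

**Assumption 1:** The blocks $U_k=[u_{0,k},\dots,u_{N-1,k}]$ are stationary and mixing, their columns are nonzero, and $R=EA_k\succ0$. The noises $\eta_{i,k}$ are i.i.d. $\mathcal N(0,\sigma_\eta^2/N)$ with $\sigma_\eta>0$, independent of the regressors. The matrix $D=EB_kB_k^T$ is finite.

The noise model is exact for white Gaussian noise and a paraunitary bank. The next two assumptions are used only where stated.

**Assumption 2:** The blocks $U_k$ are independent.

**Assumption 3 (white subband inputs):** $R=rI$ with $r=N/M$, and $EA_k^2=r_2I$. Every entry of $B_k$ has variance $\sigma_B^2$ and fourth moment at most $\Gamma\sigma_B^4$.

### 3.1 Steady-state behavior

Define

$$\nu=\min_{f\in\{\pm1\}^M}E|f^TB_0|,\qquad \tau=\frac{(K-1)\,\nu}{8KM\,\lambda_{\max}(R)}.$$

Both are positive, because $f^TRf>0$ implies that $f^TB_0$ is not almost surely zero.

**Theorem 1.** Under Assumptions 1 and 2, with $\delta=O(\mu)$, the algorithm (1)–(2) satisfies

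$$\liminf_{\mu\to0}\ \liminf_{n\to\infty}\ \langle\|\tilde w\|^2\rangle_n\ \ge\ \frac14\sum_{m=1}^M\min\{\tau^2,(w_m^o)^2\}.\tag{4}$$

The proof is in Appendix A.

**Remark 2:** The steady-state MSD of the NSAF is $O(\mu)$, as Theorem 3(a) shows. Hence, for every $w^o\ne0$, however sparse, (1)–(2) is worse than the NSAF at all sufficiently small step sizes. This does not conflict with the simulations of the adaptive rule in [1], which use $\mu=0.5$.

### 3.2 Transient behavior and the breakdown condition

In this subsection $w^o$ has no zero entry. Put $s=\operatorname{sgn}(w^o)$ and

$$\mathcal B=\{x:\|x\|_\infty<\min_m|w_m^o|\}.$$

For $x\in\mathbb R^M$, let $\xi_t=s^T(A_tx+B_t)$ and define

$$d_t=\min_{1\le l\le t}\sum_{j=1}^l2^{-j}\xi_{t-j},\qquad \Psi(x)=\frac1KE\,[d_1+\dots+d_{K-1}+2d_K].\tag{5}$$

The limiting dynamics of the weight error will be

$$\dot x=-Rx+\Lambda(x)\frac{s}{M},\qquad \Lambda(x)=s^TRx-\Psi(x).\tag{6}$$

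Let $\psi_0$ be the value of (5) at $x=R^{-1}s$ with every $B_t$ set to zero. It depends only on $s$ and the law of the regressors. Also put

$$\gamma=1+1/K,\qquad \Theta=\frac1ME\big[(s^TA_0R^{-1}s)^-\big].$$

**Theorem 2.** Let Assumption 1 hold, with $\delta=0$ and $\tilde w_0\in\mathcal B$.

(a) If the solution of (6) from $x(0)=\tilde w_0$ stays in $\mathcal B$ on $[0,t_1]$, then $\max_{k\le t_1/\mu}\|\tilde w_k-x(\mu k)\|\to0$ almost surely as $\mu\to0$.

(b) If $\psi_0>0$, then (6) has exactly one equilibrium, $x_*=\lambda_*R^{-1}s$. The number $\lambda_*$ is positive and proportional to $\sigma_\eta$, and

$$(1+2\gamma)M\lambda_*\le E|s^T(A_0x_*+B_0)|\le(1+4\gamma)M\lambda_*.\tag{7}$$

If $R=rI$, then $\psi_0>0$ and every solution of (6) converges to $x_*$.

(c) If $\psi_0<0$, then (6) has no equilibrium. Almost surely, for all sufficiently small $\mu$, the error $\tilde w_k$ leaves $\mathcal B$ within $C\mu^{-1}\ln(2+1/\sigma_\eta)$ iterations. Here $C$ depends only on $w^o$ and the law of the regressors.

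(d) We have $\psi_0>0$ if $\Theta<\gamma$, and $\psi_0<0$ if $\Theta>2\gamma$.

The proof is in Appendix B.

**Remark 3:** If $x_*\in\mathcal B$, then $w^o-x_*$ minimizes $\frac12\|w-w^o\|_R^2+\lambda_*\|w\|_1$. By (7), the penalty is set by the size of the residual gradient, as in the scaled lasso [12]. In case (c), even a filter started at $w^o$ develops an error as large as the smallest tap. Raising the signal-to-noise ratio delays this only logarithmically.

## 4. A corrected adaptation of the intensity parameter

Rule (2) takes a positive part after very little averaging. We average first, and test the last attraction against fresh data. Starting from $\beta_0=0$, let

$$\beta_k=\Big[(1-\kappa\alpha)\beta_{k-1}-\frac{\kappa\mu}{M}f_{k-1}^Tg_k\Big]^+,\tag{8}$$

where $\kappa>0$ is a small gain and $0<\alpha\le1$ is a leakage. This costs one inner product with a sign vector per iteration. Define

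$$W=2R^2-\mu E[A_0RA_0],$$

which is positive definite for small $\mu$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and run (1) with (8).

(a) If $W\succ0$, then for every $w^o$, as $\kappa\to0$,

$$\limsup_{n\to\infty}\langle\|\tilde w\|_W^2\rangle_n\le\mu\operatorname{tr}(RD)+O(\kappa).$$

The $O(\kappa)$ term does not depend on $w^o$. For the NSAF, the limit equals $\mu\operatorname{tr}(RD)$.

(b) Suppose also that Assumption 3 holds and $\mu\le r/r_2$. Let $\mathrm{MSD}_0=\mu M\sigma_B^2/(2r-\mu r_2)$ be the steady-state MSD of the NSAF, and put

$$J=\limsup_{\kappa\to0}\ \limsup_{n\to\infty}\ \langle\|\tilde w\|^2\rangle_n/\mathrm{MSD}_0.$$

If $w^o$ has $Q$ nonzero taps, of any magnitudes, then $J\le1$, with $J<1$ whenever $Q<M$. Moreover,

$$J\le16\Big(\alpha+\frac{Q+\Gamma\mu N}{\alpha M}\Big).\tag{9}$$

*Proof of (a).* Expand (1) in the $R$-norm and drop the term $-\beta_{k-1}^2\|f_{k-1}\|_R^2$:

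$$E\|\tilde w_k\|_R^2\le E\|\tilde w_{k-1}\|_R^2-\mu E\|\tilde w_{k-1}\|_W^2+\mu^2\operatorname{tr}(RD)+2E[\beta_{k-1}f_{k-1}^TR\tilde w_k].\tag{10}$$

Put $\omega=1-\kappa\alpha$. Square (8), and use $E_kg_k=R\tilde w_k$ and $(f^Tg)^2\le M\|g\|^2$:

$$2E[\beta_{k-1}f_{k-1}^TR\tilde w_k]\le\frac{M}{\omega\kappa\mu}\big(\omega^2E\beta_{k-1}^2-E\beta_k^2\big)+\frac{\kappa\mu}{\omega}E\|g_k\|^2.$$

Since $A_k^2\preceq NA_k$, we have $E\|g_k\|^2\le NE\|\tilde w_k\|_R^2+\operatorname{tr}D$. As in adaptive control [14], we combine the weights and the adapted parameter in one Lyapunov function:

$$V_k=\Big(1-\frac{\kappa\mu N}{\omega}\Big)E\|\tilde w_k\|_R^2+\frac{M}{\omega\kappa\mu}E\beta_k^2.$$

Because $(1-\omega^2)/(\omega\kappa)\ge2\alpha$,

$$V_k-V_{k-1}\le-\mu E\|\tilde w_{k-1}\|^2_{W-\kappa NR/\omega}-\frac{2\alpha M}{\mu}E\beta_{k-1}^2+\mu^2\operatorname{tr}(RD)+\frac{\kappa\mu}{\omega}\operatorname{tr}D.$$

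For small $\kappa$, this shows that $V_k$ is bounded in $k$. Summation gives

$$\limsup_{n\to\infty}\Big(\langle\|\tilde w\|_W^2\rangle_n+\frac{2\alpha M}{\mu^2}\langle\beta^2\rangle_n\Big)\le\mu\operatorname{tr}(RD)+O(\kappa).\tag{11}$$

For the NSAF, (10) holds with equality and without its last term, which gives the stated limit. ∎

Part (b) is proved in Appendix C.

**Remark 4:** Unlike the guarantees in [4], Theorem 3 needs no bound on $\|w^o\|_1$, and part (a) is a steady-state statement for colored inputs. Only the best choice of $\alpha$ in (9) involves $Q$. When $\alpha^2=(Q+\Gamma\mu N)/M\le1$, it gives $J\le32\alpha$. We have not optimized the constants.

## 5. Examples

### 5.1 White subband inputs

Let the $u_{i,k}$ be i.i.d. $\mathcal N(0,\sigma_u^2I/N)$, with $M\ge8$ and $\sigma=\sigma_\eta/\sigma_u$. Then Assumption 3 holds with

$$r_2=r\Big(1+\frac{N-1}{M}\Big),\qquad \sigma_B^2=\frac{N\sigma^2}{M(M-2)},\qquad \Gamma=11.$$

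For the last value, each summand of an entry of $B_k$ has kurtosis $9M(M-2)/((M+2)(M-4))\le11$. Theorem 3(b) covers all $\mu\le2/3$.

Rotation invariance and Hölder's inequality give $\sigma_B\sqrt{M/11}\le\nu\le\sigma_B\sqrt M$. Thus $\tau$ is of order $\sigma/\sqrt{NM}$. If the nonzero taps exceed this level, the floor (4) is of order $Q\sigma^2/(NM)$, whereas $\mathrm{MSD}_0$ is of order $\mu\sigma^2$.

For $Q=M$, the variable $\xi=s^T(A_0x_*+B_0)$ satisfies $E|\xi|\ge\nu$ and $E\xi^-\le\nu/2$. Since $E|\xi|=M\lambda_*+2E\xi^-$, (7) gives $\nu/7\le M\lambda_*\le\nu/2$. Hence $\|x_*\|^2$ is of order $\sigma^2/N$, the same order as the floor.

### 5.2 Colored inputs

Here the regressors come from the actual tapped delay lines.

**Proposition 1.** Fix an FIR paraunitary bank. Let the input be zero-mean stationary Gaussian with spectral density $S+\epsilon$. Suppose that $S\ge0$ is continuous, vanishes on an interval, and is not identically zero. For every sufficiently small fixed $\epsilon>0$, the fraction of sign patterns $s$ with $\psi_0<0$ tends to one as $M\to\infty$.

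The proof is in Appendix D. It also shows that, for $N=1$, the same conclusion holds for a Gaussian first-order autoregressive input with pole $0.99$.

## 6. Conclusions

Replacing the unknown system by the filter's recent average makes the $l_1$ penalty respond to gradient noise. Under the stated assumptions, this causes an error floor at small step sizes, and with colored input it can drive the filter away from the true system. Rule (8), adapted slowly, has no floor for independent regressors and retains a provable sparsity gain for white subband inputs. We have not proved a matching upper bound on the floor for systems with zero taps, and Theorem 2 is local. The reweighted penalty of [1] is not covered.

## Appendix A: Proof of Theorem 1

Assume that the left side of (4) is finite. Choose $\mu\to0$ and multiples $n$ of $K$, with $\mu n\to\infty$, along which it is attained. Write $\langle\cdot\rangle$ for $\langle\cdot\rangle_n$. Then $\langle\|g\|^2\rangle=O(1)$.

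*Step 1: increments are of order $\mu$.* Let $v_k=w_k-\hat w_k$. Convexity gives $\Delta_k\le f_k^Tv_k$. Hence $\beta'_k=\zeta\Delta_k^+/M$ satisfies $\|v_k-\beta'_kf_k\|\le\|v_k\|$. Also $0\le\beta_k-\beta_k'\le\delta/M$.

The vector $v_{k+1}$ is either zero or $\frac12(v_k-\beta_kf_k+\mu g_k)$. Therefore

$$\|v_{k+1}\|\le\tfrac12\big(\|v_k\|+\mu\|g_k\|+\delta\big),\qquad \beta_k\le\|v_k\|+\delta.$$

By Minkowski's inequality, the averages of $\|v_k\|^2$, $\beta_k^2$ and $\|w_{k+1}-w_k\|^2$ are all $O(\mu^2)$.

*Step 2: an upper bound on the attraction.* Fix $m$ with $w_m^o\neq0$, let $s_m$ be its sign, and fix $0<\epsilon<|w_m^o|$. Define

$$\chi(x)=\min\{1,x^+/\epsilon\},\qquad \phi(x)=\int_0^x\chi\ \ge0,\qquad \chi_k=\chi(s_mw_{k,m}).$$

When $\chi_k>0$, we have $f_{k,m}=s_m$. Taylor's inequality gives

$$\phi(s_mw_{k+1,m})\le\phi(s_mw_{k,m})+\chi_k(\mu s_mg_{k,m}-\beta_k)+\frac{\|w_{k+1}-w_k\|^2}{2\epsilon}.$$

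Averaging yields

$$\mu^{-1}\langle\chi\beta\rangle\le\langle\chi\,|(R\tilde w)_m|\rangle+o(1).\tag{A1}$$

*Step 3: a lower bound on the attraction.* Multiply (3) by $\chi_{k_0}$ and average over the periods. By Step 1 and Cauchy–Schwarz, replacing $\chi_{k_0}$ by $\chi_k$ inside the sums costs $O(\mu^2)$.

Given $U_k$, the vector $B_k$ is symmetric, so $E_k|f_k^Tg_k|\ge\nu$. With $\varrho=\lambda_{\max}(R)$, it follows that

$$E_kh(f_k^Tg_k)\ge\frac\nu8-\frac38\sqrt M\varrho\,\|\tilde w_k\|.$$

Omitting the last index of each period multiplies $\langle\chi\rangle$ by $(K-1)/K$, up to $O(\mu)$. Since $\zeta\to1$,

$$\mu^{-1}\langle\chi\beta\rangle\ge\varrho\tau\langle\chi\rangle-\frac{3\varrho}{8\sqrt M}\langle\|\tilde w\|\rangle-o(1).\tag{A2}$$

*Step 4: conclusion.* If $\chi_k<1$, then $|\tilde w_{k,m}|\ge|w_m^o|-\epsilon$. Thus

$$(|w_m^o|-\epsilon)\langle1-\chi\rangle\le\langle(1-\chi)|\tilde w_m|\rangle.$$

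Combining this with (A1) and (A2) gives $\min\{\tau,|w_m^o|-\epsilon\}\le\langle G_m\rangle+o(1)$, where

$$G_m=\max\Big\{\frac{|(R\tilde w)_m|}{\varrho},|\tilde w_m|\Big\}+\frac{3\|\tilde w\|}{8\sqrt M}.$$

We have $\sum_mG_m^2\le(\sqrt2+\frac38)^2\|\tilde w\|^2\le4\|\tilde w\|^2$. Square, sum over the nonzero taps, apply Jensen's inequality, and let $\epsilon\to0$. ∎

## Appendix B: Proof of Theorem 2

With $d_0=0$, the variables in (5) satisfy $2d_{t+1}=d_t-d_t^++\xi_t$. Summing this identity gives

$$\Lambda(x)=\frac1KE\sum_{t=0}^{K-1}d_t^+\ \ge0.\tag{B1}$$

The expression in (5) is a concave, positively homogeneous function of $(\xi_t)$, and hence superadditive. The function $\Psi$ is concave, with a Lipschitz constant independent of $\sigma_\eta$.

*Part (d).* We have $d_1=\xi_0/2$, and for $t\ge2$,

$$\tfrac12\xi_{t-1}-\sum_{j=2}^t2^{-j}\xi_{t-j}^-\ \le\ d_t\ \le\ \tfrac12\xi_{t-1}-\tfrac14\xi_{t-2}^-.$$

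By stationarity,

$$\tfrac\gamma2E\xi_0-\tfrac12E\xi_0^-\le\Psi(x)\le\tfrac\gamma2E\xi_0-\tfrac14E\xi_0^-.\tag{B2}$$

Without noise and at $x=R^{-1}s$, we have $E\xi_0=M$ and $E\xi_0^-=M\Theta$. This proves (d).

*Part (a).* We use averaging [13]. Consider the auxiliary recursion in which $f_k$ is replaced by $s$ and $\Delta_k$ by $s^Tv_k$, where $v_k=w_k-\hat w_k$. Since $\hat w_k$ is a convex combination of past weights, this recursion agrees with (1)–(2) up to and including the first exit of $\tilde w_k$ from $\mathcal B$.

In the auxiliary recursion, $p_k=s^Tv_k/\mu$ starts each period at zero and obeys

$$2p_{k+1}=p_k-\zeta p_k^++s^Tg_k.$$

Compare $p_k$ with $d_t$, using $\|A_k\|\le N$ and $1-\zeta=O(\mu)$. Over period $a$ we obtain

$$\tilde w_{(a+1)K}=\tilde w_{aK}+\mu K\,G_a(\tilde w_{aK})+O\Big(\mu^2\|\tilde w_{aK}\|+\mu^2\sum_{t<K}\|B_{aK+t}\|\Big),$$

where

$$G_a(x)=\frac1K\sum_{t<K}\Big(-A_{aK+t}x-B_{aK+t}+\frac{d_t^+}{M}s\Big),$$

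and the $d_t$ are computed from $x$ and the data of period $a$.

The random functions $G_a$ are stationary and ergodic, with a deterministic Lipschitz constant. By (B1), their mean $\bar G$ is the right side of (6). Almost surely,

$$\max_{j\le t_1/(\mu K)}\Big\|\mu K\sum_{a<j}(G_a-\bar G)\big(x(\mu Ka)\big)\Big\|\to0.$$

For a piecewise constant path this is the ergodic theorem. For the continuous path $x(\cdot)$ it follows by uniform approximation.

The remainders sum to $O(\mu)$, apart from a term absorbed by Gronwall's inequality. Also $\mu\max_{k\le t_1/\mu+K}\|B_k\|\to0$ almost surely. Hence the auxiliary recursion converges uniformly to the solution of (6) on every finite interval, and (a) follows.

*Part (b).* The equilibria of (6) are the points $\lambda R^{-1}s$ at which $\psi(\lambda):=\Psi(\lambda R^{-1}s)$ vanishes. By (B2), $\psi(0)\le-c\sigma_\eta$. Superadditivity gives

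$$\psi(\lambda+t)\ge\psi(\lambda)+t\psi_0\qquad(t\ge0).$$

Thus $\psi_0>0$ implies a unique root, which is positive. Homogeneity makes it proportional to $\sigma_\eta$. At the root, $E\xi_0=M\lambda_*$, and (B2) gives $\gamma M\lambda_*\le E\xi_0^-\le2\gamma M\lambda_*$. This is (7).

If $R=rI$, then $\Theta=0$, so $\psi_0>0$. Write $x=ys+x_\perp$ with $s^Tx_\perp=0$. Then

$$\dot x_\perp=-rx_\perp,\qquad M\dot y=-\Psi(x)=-\psi(ry)+O(\|x_\perp\|).$$

Since $\psi$ has slope at least $\psi_0$, we conclude that $ry\to\lambda_*$.

*Part (c).* Concavity and symmetry of the noise give $\psi(\lambda)\le\lambda\psi_0$ for $\lambda\ge0$. Also $\psi(\lambda)\le-c\sigma_\eta+C\lambda$. A convex combination of these bounds gives

$$\psi(\lambda)\le-c(\lambda+\sigma_\eta)\qquad(\lambda\ge0).\tag{B3}$$

An equilibrium would have $\lambda=\Lambda/M\ge0$, so none exists.

Take a solution on $[a,b]$. Let $\bar x$ and $\bar\lambda\ge0$ be the time averages of $x$ and $\Lambda(x)/M$, and put $e=(\|x(a)\|+\|x(b)\|)/(b-a)$. Equation (6) gives $\|R\bar x-\bar\lambda s\|\le e$ and $s^T\dot x=-\Psi(x)$. By Jensen's inequality,

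$$-\sqrt M\,e\le\Psi(\bar x)\le\psi(\bar\lambda)+Ce.$$

Hence (B3) gives $\bar\lambda+\sigma_\eta\le Ce$. Variation of constants in (6) gives $\int_a^b\|x\|\le C(\|x(a)\|+\int_a^b\Lambda)$. Therefore

$$\int_a^b(\sigma_\eta+\|x\|)\,dt\le C_1\big(\|x(a)\|+\|x(b)\|\big).$$

Suppose that $x$ stays in the closure of $\mathcal B$ on $[0,t_*]$, with $t_*\ge2$. The function $I(t)=\int_t^{t_*-t}(\sigma_\eta+\|x\|)$ then satisfies $I(0)\le C$ and $I'\le-I/C_1$. So

$$2\sigma_\eta\le I(t_*/2-1)\le Ce^{-(t_*/2-1)/C_1},$$

which gives $t_*\le C\ln(2+1/\sigma_\eta)$. The convergence of the auxiliary recursion transfers this exit bound to the filter. ∎

## Appendix C: Proof of Theorem 3(b)

Put $T=\mu\sigma_B^2/(2r)$, $\ell_k=\beta_k/(\mu r)$ and $q=Q/M$. Then $\mathrm{MSD}_0\le2MT$. Since $A_k$ is singular, $r_2>r^2$, and so $\mu r<1$.

Choose $\kappa\to0$ and $n\to\infty$ along which $J$ is attained and the averages below converge. Take $n$ large enough that the boundary terms of telescoping sums vanish. Write $\langle\cdot\rangle$ for the limits, and let $\bar\ell^{\,2}=\langle\ell^2\rangle$. Since $W=r(2r-\mu r_2)I$, (11) becomes

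$$J+\alpha\bar\ell^{\,2}/T\le1.\tag{C1}$$

By (8) and (11), $\beta_k-\beta_{k-1}$ has averaged mean square $O(\kappa^2)$.

*Step 1: an upper bound on the zero taps.* Let $Y_k$ be the sum of $|w_{k,m}|$ over the zero taps of $w^o$. Let $s^o$ contain the signs of the nonzero taps, with zeros elsewhere. Then $f_k^T\tilde w_k\le(s^o)^T\tilde w_k-Y_k$. Averaging the mean of (1) gives

$$\langle(s^o)^T\tilde w\rangle=\langle\ell\,(s^o)^Tf\rangle\le Q\bar\ell.$$

Next, drop the positive part in (8), which gives a lower bound on $\beta_k$, and use

$$Ef_{k-1}^T\tilde w_k=(1-\mu r)Ef_{k-1}^T\tilde w_{k-1}+ME\beta_{k-1}.$$

Averaging gives $(\alpha+\mu r)\bar\ell+(1-\mu r)\langle f^T\tilde w\rangle/M\ge0$. Hence

$$\frac{\langle Y\rangle}{M}\le\Big(q+\frac{\alpha+\mu r}{1-\mu r}\Big)\bar\ell.\tag{C2}$$

*Step 2: strict improvement.* Fix a zero tap $m$, and write $x_k=w_{k,m}$ and $b=B_{k,m}$. Define

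$$y=x_k-\beta_{k-1}\operatorname{sgn}x_k+\mu(A_k\tilde w_k)_m,\qquad x'=y+\mu b.$$

Then $|x_{k+1}-x'|=|\beta_k-\beta_{k-1}|$. Given the past and $U_k$, the value $y$ is fixed and $b$ is symmetric. Thus $E|x'|\ge\mu E|b|>0$. If $Q<M$, then $\langle Y\rangle>0$, so (C2) gives $\bar\ell>0$ and (C1) gives $J<1$.

*Step 3: a lower bound on the zero taps.* Put $\varpi=q+\Gamma\mu r$ and $z=\varpi/\alpha\ge\varpi$. We may assume $z\le1/16$, since otherwise (9) follows from $J\le1$. Set

$$L=(\ell_{k-1}^2+10T)^{1/2},\qquad \varphi_L(x)=|x|-L\ln(1+|x|/L).$$

This function is convex, with

$$\varphi_L'(x)=\frac{x}{|x|+L},\qquad \varphi_L''(x)\ge\frac1L-\frac{2|x|}{L^2}.$$

Since $E_k(y-x_k)=-\mu r(x_k+\ell_{k-1}\operatorname{sgn}x_k)$ and $\ell_{k-1}\le L$, convexity gives

$$E_k\varphi_L(y)\ge\varphi_L(x_k)-\mu r|x_k|.$$

Taylor's formula gives

$$E_k\varphi_L(x')\ge E_k\varphi_L(y)+\frac{\mu^2}{2}E_k\Big[b^2\Big(\frac1L-\frac{2(|y|+\mu|b|)}{L^2}\Big)\Big].$$

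Let $a_m^2=E_k(A_k\tilde w_k)_m^2$. We have $|y|\le|x_k|+\mu rL+\mu|(A_k\tilde w_k)_m|$ and $\mu^2\sigma_B^2=2\mu rT$. Cauchy–Schwarz and the fourth-moment bound give

$$\frac{E_k\varphi_L(x')-\varphi_L(x_k)}{\mu r}\ge\frac TL\Big(1-2\mu r-\frac{2\sqrt{2\Gamma\mu rT}}{L}\Big)-\Big(1+\frac{2T}{L^2}\Big)|x_k|-\frac{\mu\sqrt\Gamma}{5}a_m.$$

Put $t=T/L^2\le1/10$. The first bracket is at least

$$1-4\Gamma\mu r-t\ge(1-8\Gamma\mu r)(1-t).$$

Also $(1-t)/(1+2t)\ge(1+10t)^{-1/2}$ for $t\le1/10$. Thus $\Phi(x,\ell_{k-1})=\varphi_L(x)/(1+2t)$ satisfies

$$\frac{E_k\Phi(x',\ell_{k-1})-\Phi(x_k,\ell_{k-1})}{\mu r}\ge\frac{(1-8\Gamma\mu r)T}{\sqrt{\ell_{k-1}^2+20T}}-|x_k|-\frac{\mu\sqrt\Gamma}{5}a_m.\tag{C3}$$

We have $0\le\Phi\le|x|$, $|\partial_x\Phi|\le1$ and $|\partial_\ell\Phi|\le C|x|/\sqrt T$. Replacing $\Phi(x',\ell_{k-1})$ by $\Phi(x_{k+1},\ell_k)$ therefore costs $O(\kappa)$ on average. So the left side of (C3) averages to zero.

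Sum (C3) over the zero taps. Use $\sum_ma_m\le\sqrt{Mr_2}\,\|\tilde w_k\|$, the condition $\mu r_2\le r$, and Jensen's inequality in $\ell^2$. This gives

$$\frac{\langle Y\rangle}{M}\ge\frac{(1-8\varpi)T}{\sqrt{\bar\ell^{\,2}+20T}}-\frac15\sqrt{2\varpi TJ}.\tag{C4}$$

*Step 4: conclusion.* The coefficient of $\bar\ell$ in (C2) is at most $\alpha(1+z)/(1-z)$. Combine (C2) with (C4), and multiply by $(\bar\ell^{\,2}+20T)^{1/2}/T$. Use (C1) together with

$$\bar\ell\,(\bar\ell^{\,2}+20T)^{1/2}\le\bar\ell^{\,2}+10T,\qquad \bar\ell^{\,2}+20T\le21T/\alpha.$$

The result is

$$1-8z\le\frac{1+z}{1-z}(1-J+10\alpha)+1.3\sqrt{zJ}.$$

Hence $J\le10\alpha+10z+1.3\sqrt{zJ}\le10\alpha+13z+J/6$, which implies (9). ∎

## Appendix D: Proof of Proposition 1

Integrals over frequency use normalized measure. Let $H_i$ be the analysis filters and $\sigma_i^2$ the subband variances, and put $z_i=u_{i,0}/\sigma_i$. The matrix $\Sigma=\sum_iEz_iz_i^T$ is Toeplitz with symbol

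$$\rho=(S+\epsilon)\sum_i|H_i|^2/\sigma_i^2.$$

For fixed $\epsilon$, this symbol is bounded above and away from zero.

Each $Ez_iz_i^T$ has trace $M$ and bounded norm. Thus $\|z_i\|^2/M$ has variance $O(1/M)$, and a fixed fraction of the eigenvalues exceed $1/2$, which bounds its negative moments. Hence $M/\|z_i\|^2\to1$ in every $L^p$.

By Cauchy–Schwarz, $MR-\Sigma\to0$ in operator norm. Assumption 1 holds for large $M$, since a Gaussian process with a spectral density is mixing. Uniformly in $s$, the variable $s^TA_0R^{-1}s/M$ differs by $o(1)$ in $L^1$ from

$$P=\sum_iX_iY_i,\qquad X_i=\frac{s^Tz_i}{\sqrt M},\qquad Y_i=\frac{s^T\Sigma^{-1}z_i}{\sqrt M}.$$

As $EP=1$, we have $\Theta=(E|P|-1)/2+o(1)$.

Draw $s$ uniformly. For matrices $G$ of bounded norm, $(s^TGs-\operatorname{tr}G)/M\to0$ in probability. The following statements therefore hold in probability as $M\to\infty$.

- The covariance $\Sigma_X$ of $(X_i)$ tends to the correlation matrix of the subband signals. Its least eigenvalue is bounded below as $\epsilon\to0$, because the $H_i$ are linearly independent trigonometric polynomials and $S>0$ on some interval.
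- The covariance $\Sigma_Y$ of $(Y_i)$ has trace $s^T\Sigma^{-1}s/M$. By Szegő's theorem [15], $M^{-1}\operatorname{tr}\Sigma^{-1}\to\int\rho^{-1}$, and this integral is at least $c/\epsilon$.
- We have $|EX_iY_j|\le1+o(1)$, since $|Ez_j^T\Sigma^{-1}z_i|\le M$ by Cauchy–Schwarz.

The Gaussian moment formula now gives

$$EP^2\ge\operatorname{tr}(\Sigma_X\Sigma_Y)-N^2-o(1)\ge c/\epsilon-N^2-o(1).$$

A Gaussian polynomial of degree two satisfies $(EP^4)^{1/4}\le3(EP^2)^{1/2}$ [16, Theorem 5.10]. By Hölder's inequality, $E|P|\ge(EP^2)^{1/2}/9$. For small $\epsilon$, we obtain $\Theta>3\ge2\gamma$ with probability tending to one, and Theorem 2(d) applies. ∎

For $N=1$ and an autoregressive input with pole $a$, we have $EX^2\to1$ and $EY^2\to(1+a^2)/(1-a^2)$. Jointly Gaussian centered variables satisfy $E|XY|\ge\frac2\pi(EX^2EY^2)^{1/2}$. At $a=0.99$, this gives $\Theta>2.6$ in the limit, while $2\gamma\to2$.
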